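# Approaching the Feedback Capacity of 1-to-$K$ Broadcast Packet Erasure Channels Can Require Exponentially Long Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel output feedback enlarges the capacity region of the 1-to-$K$ broadcast packet erasure channel (PEC). This paper studies how many time slots are needed to realize that gain. A code has *gap* $\delta$ if it loses at most a fraction $\delta$ of the target rate and has error probability at most $\delta$.

There are three main results.

(i) Consider the spatially independent PEC in which two receivers have erasure probability $K^{-3}$ and the others have a fixed success probability $p\in(0,1)$. The shortest code with gap $K^{-8}$ to the sum capacity has length $2^{Kh(p)+o(K)}$, where $h$ is the binary entropy function.

(ii) For every $\lambda$ there is a gap $\delta>0$, independent of $K$, at which certain achievable rate vectors of certain spatially dependent PECs require length $\Omega(K^\lambda)$.

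(iii) For independent and identically distributed erasures, every scalar linear network code with gap $K^{-4}$ to the perfectly fair capacity point has length at least $2^{Kh(p)-o(K)}$.

The lower bounds in (i) and (ii) hold for all codes, linear or not, and for every packet size.

## I. Introduction

A packet that misses its destination in a wireless downlink is often overheard by other receivers. With channel output feedback (COF), the source can exploit this side information through network coding. The resulting capacity region was found for two receivers in [2]. Wang [1] and Gatzianas, Georgiadis, and Tassiulas [3] extended the result to three receivers and to several classes of $K$-receiver channels.

The packet evolution (PE) scheme of [1] sorts packets by their overhearing sets and mixes packets whose sets match. There are exponentially many such sets, so its analysis uses blocks that are very long compared with $K$. This leaves open whether the length is a property of the scheme or of the channel. A different code might split packets, mix all sessions from the first slot, or use nonlinear operations, and so approach capacity at polynomial length.

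This paper shows that in general no such code exists. Its contributions are:

1. The exact exponent of the blocklength needed to come polynomially close to the sum capacity of an explicit spatially independent PEC. The block must be about as long as the number of typical erasure patterns.
2. Lower bounds of arbitrarily high polynomial degree at gaps that do not shrink with $K$, for a family of spatially dependent PECs.
3. An exponential lower bound at a polynomially small gap for scalar linear codes, the class used in [1], on the symmetric, spatially independent PEC.

The converses rest on new *balance inequalities*. Near suitable boundary points of the capacity region, two receivers must overhear nearly equal amounts of each other's information, separately for each reception pattern of the remaining receivers. The total violation of these exponentially many constraints is controlled with only a polynomial loss. The step that avoids an exponential loss adapts Razborov's argument on submodular complexity measures [9].

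Section II gives the setting and earlier work, and Section III states the results. Section IV develops the balance inequalities. Section V describes a finite-length PE scheme. Section VI proves the main results, and Section VII concludes.

## II. Problem Setting & Existing Results

### A. The Channel And The Codes

In slot $t$ the source sends a packet $Y_t\in\mathsf{GF}(q)$. The receivers in a random set $S_t\subseteq[K]$, called the *pattern*, obtain $Y_t$, and the others see an erasure. Patterns are i.i.d. over time with law $P$ and are independent of the messages. Write $p_{\cup B}=\mathsf{Prob}(S_t\cap B\ne\emptyset)$ and $p_k=p_{\cup\{k\}}$, and assume $p_{\min}=\min_kp_k>0$.

A code of length $n$ and rates $(R_1,\dots,R_K)$ carries independent messages $X_k$, each uniform on a set of size $q^{nR_k}$. With COF, $Y_t$ is an arbitrary function of the messages and of $S_1,\dots,S_{t-1}$. Receiver $k$ decodes $X_k$ from its outputs $Z_k^n$. The converses also allow it to know all the patterns. An error occurs if any receiver decodes incorrectly. As in [1], the code may choose $q$ freely.

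**Definition 1.** A code has *gap $\delta$ to a rate vector* $\mathbf R^*$ if its error probability is at most $\delta$ and $R_k\ge(1-\delta)R_k^*$ for all $k$. It has *gap $\delta$ to the sum capacity* $C_{\rm sum}$ if its error probability is at most $\delta$ and $\sum_kR_k\ge(1-\delta)C_{\rm sum}$. The least lengths of such codes, over all $q$, are denoted by $n^*(\mathbf R^*,\delta)$ and $n^*_{\rm sum}(\delta)$.

A code is *scalar linear* if the messages are vectors over $\mathsf{GF}(q)$ and each $Y_t$ is one linear combination of their entries. The coefficients may depend arbitrarily on the earlier patterns.

### B. Existing Results

For a permutation $\pi$ of $[K]$, let $B_j=\{\pi(1),\dots,\pi(j)\}$.

**Theorem 1** (Propositions 1 and 4 in [1]; see also [3]). *Every achievable rate vector satisfies*
$$\sum_{j=1}^K\frac{R_{\pi(j)}}{p_{\cup B_j}}\le1\qquad\text{for all }\pi. \tag{1}$$
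*If $P(S)$ depends only on $|S|$, then (1) describes the capacity region.*

The bound comes from the degraded-channel argument of [4].

Without feedback, the capacity region is $\sum_kR_k/p_k\le1$ [5], and short codes approach it. One gives receiver $k$ a fraction $R_k/p_k$ of every packet and uses an MDS code across the slots. A Chernoff bound then gives gap $\delta$ at length
$$O\big(\delta^{-2}p_{\min}^{-1}\log(K/\delta)\big). \tag{2}$$

With feedback, Lin et al. [6] study finite-length performance and dispersion with the number of receivers held fixed. The closest result for growing $K$ is that of Shanmugam et al. [7]. They show that coded caching with random placement needs a number of packets exponential in the coding gain when delivery is restricted to clique covers. Li and Özgür [8] bound the channel diversity needed by vector space interference alignment. Both lower bounds concern restricted classes of schemes.

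### C. Why Short Blocks Should Fail

Suppose that two reliable receivers $a$ and $b$ each miss a packet that the other overhears. The source repairs both losses with one XOR. Among the remaining receivers, let $x$ be the set that overheard the first packet and $x'$ the set that overheard the second. The receivers in $x\cap x'$ can cancel the XOR, so their own retransmissions can share the slot. The overhearing in $x\triangle x'$ is wasted.

If the target rates leave no room for waste, the source must find pairs with $x\approx x'$. A block much shorter than the number of typical patterns contains few such pairs. This reasoning concerns one coding strategy only. Section IV replaces it by inequalities that hold for every code.

## III. The Main Results

Throughout, $p\in(0,1)$ is fixed, $\varepsilon=1-p$, and $h$ is measured in bits. We write $L=K-2$, $a=K-1$, and $b=K$.

### A. Results For Arbitrary Codes

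**Proposition 1.** *Consider the spatially independent PEC with $p_a=p_b=1-K^{-3}$ and $p_l=p$ for $l\in[L]$. For all sufficiently large $K$,*
$$2^{Kh(p)-K^{3/4}}<n^*_{\rm sum}(K^{-8})\le2^{Kh(p)+K^{3/4}}.$$

Thus no family of codes approaches the feedback capacity at length $\mathrm{poly}(K,1/\delta)$, even with independent erasures and $p_{\min}\ge1/2$. This contrasts with (2). The proof also determines $C_{\rm sum}$ exactly; see (11).

The gap in Proposition 1 has to shrink with $K$, since serving $a$ alone already gives rate $1-K^{-3}$. With spatial dependence, a constant gap can force long blocks.

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For all integers $\lambda\ge2$ and $M\ge\lambda/c$, there are a PEC with $K=\lambda M+2$ receivers and $p_{\min}\ge1/2$, and an achievable rate vector $\mathbf R^*$, such that*
$$M^\lambda<n^*\big(\mathbf R^*,(c/\lambda)^8\big)\le C_\lambda M^{\lambda+3}.$$
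*Here $C_\lambda$ depends only on $\lambda$.*

This excludes any general blocklength guarantee of the form $f(\delta)K^{O(1)}$, whatever the function $f$.

### B. A Result For Scalar Linear Codes On The Symmetric PEC

**Proposition 3.** *Consider the spatially independent PEC with $p_k=p$ for all $k$. Let $\mathbf R^*$ be its perfectly fair capacity point, given by $R_k^*=\big(\sum_{j=1}^K(1-\varepsilon^j)^{-1}\big)^{-1}$. For all sufficiently large $K$, every scalar linear code with gap $K^{-4}$ to $\mathbf R^*$, over any finite field, has length greater than $2^{Kh(p)-K^{3/4}}$.*

## IV. The Balance Inequalities

Information quantities are in base $q$. They are computed over the messages *for a fixed realization of the patterns*, and $\mathsf E$ averages over the patterns. We write $B+k$ for $B\cup\{k\}$ and omit braces around singletons.

### A. The Slack In The Outer Bound

Let $Z_B^t$ denote the outputs of the receivers in $B$ through slot $t$, and put $V_B^t=(X_B,Z_B^t)$. Define
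$$\eta_t(B)=H(Y_t\mid V_B^{t-1}),\qquad \Lambda(B)=\mathsf E\sum_t\eta_t(B),$$
$$\sigma(B,k)=\mathsf E\sum_tI(Y_t;Z_k^{t-1}\mid V_B^{t-1}),\qquad \phi_k=H(X_k\mid Z_k^n).$$
The number $\eta_t(B)\in[0,1]$ depends only on the earlier patterns, so it is independent of $S_t$.

The first lemma is the bound (1) with its slack retained.

**Lemma 1.** *Suppose a code has rates $R_k\ge\underline R_k$ and error probability at most $\delta\le1/2$. Put $\xi=h(\delta)+4\delta n$ and*
$$\Delta_\pi=n-n\sum_j\frac{\underline R_{\pi(j)}}{p_{\cup B_j}}+\frac{\xi}{p_{\min}}.$$
*Then for all $\pi$, $i$, and $k$:*

*(a) $n-\Lambda(\emptyset)+\sum_j\sigma(B_{j-1},\pi(j))\le\Delta_\pi$. In particular, $\Delta_\pi\ge0$.*

*(b) $n-\Lambda(B_i)\le\Delta_\pi+n\sum_{j\le i}\underline R_{\pi(j)}/p_{\cup B_j}$.*

*(c) $\mathsf E\phi_k\le\xi$ and $n-\Lambda(k)\ge nR_k-\xi$.*

*Proof.* For any sets $A$ and $B$, the chain rule and the independence of $S_t$ from the past give
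$$\mathsf EH(Z_B^n\mid X_A)=p_{\cup B}\,\mathsf E\sum_tH(Y_t\mid X_A,Z_B^{t-1}). \tag{3}$$
Let $e(B,k)=\mathsf EH(X_k\mid X_B,Z_{B+k}^n)$. Applying (3) to $Z^n_{B+k}$, with $A=B$ and with $A=B+k$, yields
$$\Lambda(B)-\Lambda(B+k)=\sigma(B,k)+\frac{nR_k-e(B,k)}{p_{\cup(B+k)}}. \tag{4}$$

Fano's inequality gives $(1-\delta)n\sum_kR_k\le n+1$, so $\sum_kR_k\le4$. If $\mathcal E$ is the error indicator, then
$$e(B,k)\le\delta nR_k+\mathsf EH(\mathcal E\mid V_B^n)-\mathsf EH(\mathcal E\mid V_{B+k}^n).$$
Hence the terms $e(B_{j-1},\pi(j))$ sum to at most $\xi$.

Since $\Lambda([K])=0$, summing (4) along all of $\pi$ gives (a). Summing over the positions $j>i$ gives (b). The case $B=\emptyset$ gives (c). ∎

Small slack makes received packets nearly independent. Let $\mathcal T_k=\{t:k\in S_t\}$ and $\mathcal D(B,k)=\{t\in\mathcal T_k:S_t\cap B=\emptyset\}$. Define the nonnegative *defects*
$$d_k=|\mathcal T_k|-H(Z_k^n),\qquad d(B,k)=\sum_{t\in\mathcal D(B,k)}\eta_t(B)-H(Y_{\mathcal D(B,k)}\mid V_B^n).$$
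The last entropy equals $H(Z_{B+k}^n\mid X_B)-H(Z_B^n\mid X_B)$. So (3) gives
$$\mathsf Ed_k=p_k\big(n-\Lambda(\emptyset)+\sigma(\emptyset,k)\big),\qquad \mathsf Ed(B,k)=p_{\cup(B+k)}\,\sigma(B,k). \tag{5}$$
For $\mathcal G\subseteq\mathcal T_k$ and $\mathcal G'\subseteq\mathcal D=\mathcal D(B,k)$, the chain rule and subadditivity give
$$H(Y_{\mathcal G}\mid Y_{\mathcal T_k\setminus\mathcal G})\ge|\mathcal G|-d_k,\qquad H(Y_{\mathcal G'}\mid V_B^n,Y_{\mathcal D\setminus\mathcal G'})\ge\sum_{t\in\mathcal G'}\eta_t(B)-d(B,k). \tag{6}$$

### B. Submodular Functions On Reception Labels

Fix a realization of the patterns, and put
$$\mathcal A=\mathcal T_a\setminus\mathcal T_b,\qquad \mathcal B=\mathcal T_b\setminus\mathcal T_a,\qquad \mathcal C=\mathcal T_a\cap\mathcal T_b.$$
Give each slot a *label* $x_t\subseteq[L]$. We require that $x_t\supseteq S_t\cap[L]$ and that $Y_t$ be a function of $V_l^n$ for every $l\in x_t$. The choice $x_t=S_t\cap[L]$ is always allowed.

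Let $\Omega$ be a family of subsets of $[L]$ containing the labels of all slots in $\mathcal A\cup\mathcal B$. For $\Phi\subseteq\Omega$, let $\mathcal A_\Phi$ and $\mathcal B_\Phi$ be the slots of $\mathcal A$ and $\mathcal B$ whose labels lie in $\Phi$. For $B\subseteq[L]$, let $\Omega_B=\{x\in\Omega:x\cap B\ne\emptyset\}$. Define
$$\mu_a(\Phi)=H(Y_{\mathcal A_\Phi},Y_{\mathcal B_\Phi}\mid Y_{\mathcal C})-|\mathcal A_\Phi|-\sum_{t\in\mathcal B_\Phi}\eta_t(a)+d_a+d(a,b).$$
Define $\mu_b$ by exchanging the roles of $a$ and $b$, and put $\mu=\mu_a+\mu_b$.

Both $\mu_a$ and $\mu_b$ are submodular. Up to a constant independent of $\Phi$, the difference $\mu_a-\mu_b$ is the additive function
$$\nu(\Phi)=\sum_{t\in\mathcal B_\Phi}(1-\eta_t(a))-\sum_{t\in\mathcal A_\Phi}(1-\eta_t(b)).$$
We call $\nu$ the *imbalance*. Finally, put $D=d_a+d_b+d(a,b)+d(b,a)+\phi_a+\phi_b$.

**Lemma 2.** *The function $\mu_a$ is nonnegative. It satisfies $\mu_a(\emptyset)\le D$, $\mu_a(\Omega)\le D$, and*
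$$\mu_a(\Omega_B)\le D+d(B,a)+\sum_{t\in\mathcal A:\ x_t\cap B=\emptyset}(1-\eta_t(B)).$$
*The symmetric statements hold for $\mu_b$.*

*Proof.* With $\mathcal G=\mathcal A\setminus\mathcal A_\Phi$, the entropy in the definition of $\mu_a$ equals
$$H(Y_{\mathcal A_\Phi}\mid Y_{\mathcal C})+H(Y_{\mathcal B_\Phi}\mid Z_a^n)+I(Y_{\mathcal B_\Phi};Y_{\mathcal G}\mid Y_{\mathcal A_\Phi},Y_{\mathcal C}).$$
By (6), the first term lies between $|\mathcal A_\Phi|-d_a$ and $|\mathcal A_\Phi|$. The second lies between $\sum_{\mathcal B_\Phi}\eta_t(a)-d(a,b)$ and $\sum_{\mathcal B_\Phi}\eta_t(a)+\phi_a$. The third is nonnegative and vanishes for $\Phi\in\{\emptyset,\Omega\}$.

For $\Phi=\Omega_B$, both $Y_{\mathcal A_\Phi}$ and $Y_{\mathcal B_\Phi}$ are functions of $V_B^n$. The third term is therefore at most $|\mathcal G|-H(Y_{\mathcal G}\mid V_B^n,Y_{\mathcal C})$. Now $\mathcal G\subseteq\mathcal D(B,a)$, and $Y_{\mathcal C}$ is determined by $V_B^n$ and $Y_{\mathcal D(B,a)\setminus\mathcal G}$. The second inequality in (6) finishes the proof. ∎

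### C. From A Few Sets Of Labels To All Sets

Lemma 2 controls $\mu$ only on sets of the form $\Omega_B$, whereas we need to control $\nu$ on arbitrary sets. The next lemma is a product-space form of Razborov's theorem [9] that submodular complexity measures grow at most linearly. The use of a random set in its proof is his idea.

We use repeatedly that a submodular function vanishing at $\emptyset$ is subadditive on disjoint sets.

**Lemma 3.** *Let $\Omega=E_1\times\dots\times E_\lambda$ be finite, and let $G$ be submodular on the subsets of $\Omega$, with $G(\emptyset)=0$. Let $C_{i,v}$ be the set of points whose $i$-th coordinate is $v$. Put*
$$c_i(G)=\sum_{v\in E_i}G(C_{i,v})-G(\Omega),\qquad \kappa_G(\Psi)=G(\Psi)+G(\Psi^c)-G(\Omega).$$
*Then $\kappa_G(\Psi)\le4\sum_ic_i(G)$ for every $\Psi\subseteq\Omega$.*

*Proof.* For any set $g$, submodularity gives
$$\sum_vG(g\cap C_{i,v})\le\sum_vG(C_{i,v})-\sum_v\big[G(g\cup C_{i,v})-G(g)\big]\le G(g)+c_i(G).$$
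The last step is subadditivity of $\Phi\mapsto G(g\cup\Phi)-G(g)$.

Let $g_i$ be uniform among the sets whose membership depends only on the first $i$ coordinates. It is distributed as $\bigcup_v(g^{(v)}\cap C_{i,v})$, where the $g^{(v)}$ are independent copies of $g_{i-1}$. By subadditivity and the last display, the mean of $G(g_i)$ exceeds that of $G(g_{i-1})$ by at most $c_i(G)$. The mean of $G(g_0)$ is $G(\Omega)/2$. So for a uniformly random $g\subseteq\Omega$, the mean of $\kappa_G(g)$ is at most $2\sum_ic_i(G)$.

The set $g'=g\triangle\Psi$ is also uniform. The function $\kappa_G$ is submodular, vanishes at $\emptyset$, and is invariant under complementation. Hence
$$\kappa_G(\Psi)\le\kappa_G(g\setminus g')+\kappa_G(g'\setminus g)=\kappa_G(g\cap g'^c)+\kappa_G(g\cup g'^c)\le\kappa_G(g)+\kappa_G(g').$$
Taking means proves the claim. ∎

**Lemma 4** (Balance inequalities). *The following hold for every realization of the patterns and every $\Psi\subseteq\Omega$.*

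*(i) If $\Omega=2^{[L]}$, then*
$$\nu(\Psi)\le2D+(4L+1)\sum_{l\in[L]}\mu(\Omega_l). \tag{7}$$

*(ii) Suppose $[L]$ is divided into groups $E_1,\dots,E_\lambda$ of size $M$, and $\Omega$ consists of the sets with exactly one member in each group. For $1\le j<M$,*
$$(1-j/M)^\lambda\,\nu(\Psi)\le D+\frac{4M}{j}\sum_{i=1}^\lambda\ \operatorname*{avg}_{B\subseteq E_i,\ |B|=j}\mu(\Omega_B). \tag{8}$$

*Proof.* For $U\subseteq U'\subseteq\Omega$, define the submodular function
$$G_{U,U'}(\Phi)=\mu_a(U\cup(\Phi\cap U'))-\mu_a(U).$$
Since $\mu_a-\mu_b-\nu$ is constant and $\mu_b\ge0$, we have $G_{U,U'}(\Psi)\ge\nu(\Psi\cap(U'\setminus U))-\mu_b(U)$. Since $\mu_a\ge0$, we have $G_{U,U'}(\Psi^c)-G_{U,U'}(\Omega)\ge-\mu_a(U')$. Thus
$$\nu(\Psi\cap(U'\setminus U))\le\kappa_{G_{U,U'}}(\Psi)+\mu_b(U)+\mu_a(U'). \tag{9}$$

*Part (i).* Lemma 2 says nothing about the complements $\Omega_l^c$. We handle them one cardinality at a time, as in Berkowitz's treatment of slice functions [10].

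Recall the uncrossing inequality. For a submodular $f$ and sets $\Phi_1,\dots,\Phi_m$,
$$\sum_{i=1}^mf(\Phi_i)\ge\sum_{s=1}^mf(\{x:x\text{ lies in at least }s\text{ of the }\Phi_i\}).$$
It follows by repeatedly replacing two incomparable sets by their union and intersection.

Let $U_s=\{x:|x|\ge s\}$, $G_s=G_{U_{s+1},U_s}$, and $G=\sum_{s=0}^LG_s$. Uncrossing gives $\sum_{s=1}^L\mu(U_s)\le\sum_l\mu(\Omega_l)$. Summing (9) over $s$ therefore gives
$$\nu(\Psi)\le\kappa_G(\Psi)+2D+\sum_l\mu(\Omega_l).$$
By Lemma 3, it suffices to show that $c_i(G)\le\sum_l\mu_a(\Omega_l)$ for each $i\in[L]$.

The function $G_s$ depends only on labels of size $s$. Such a label lies in $s-1$ of the sets $\Omega_l$ with $l\ne i$ if it contains $i$, and in $s$ of them otherwise. Uncrossing gives
$$\sum_{l\ne i}G_s(\Omega_l)\ge(s-1)G_s(\Omega)+G_s(\Omega_i^c),$$
where both sides vanish for $s=0$. Hence $c_i(G_s)\le\sum_lG_s(\Omega_l)-sG_s(\Omega)$.

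Submodularity gives $G_s(\Phi)\le\mu_a(\Phi\cap U_s)-\mu_a(\Phi\cap U_{s+1})$. This telescopes to $G(\Phi)\le\mu_a(\Phi)-\mu_a(\emptyset)$. Also,
$$\sum_ssG_s(\Omega)=\sum_{s=1}^L\big(\mu_a(U_s)-\mu_a(\emptyset)\big)\ge-L\mu_a(\emptyset).$$
Summing the bound on $c_i(G_s)$ over $s$ now gives $c_i(G)\le\sum_l\mu_a(\Omega_l)$, as required.

*Part (ii).* Choose independent uniform $j$-subsets $A_i\subseteq E_i$. Put $U=\bigcup_i\Omega_{A_i}$, $G=G_{U,\Omega}$, and $G^i=G_{\Omega_{A_i},\Omega}$. Then $G(\Phi)=G^i(\Phi\cup U)-G^i(U)$. The sets $\Omega_l$ with $l\in E_i$ partition $\Omega$, so
$$\sum_{l\in E_i}G(\Omega_l)\le\sum_{l\in E_i}\big[G^i(\Omega_l)-G^i(\Omega_l\cap U)\big]\le\sum_{l\in E_i}G^i(\Omega_l)-G^i(U).$$
It follows that $c_i(G)\le c_i(G^i)$.

Let $f_i(s)$ be the average of $\mu_a(\Omega_B)$ over the $s$-subsets $B$ of $E_i$. It is nonnegative, and it is concave in $s$ by submodularity. The mean of $c_i(G^i)$ is therefore at most
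$$(M-j)\big(f_i(j+1)-f_i(j)\big)+f_i(j)\le(M/j)f_i(j).$$
Finally, $\mu_b(U)\le\sum_i\mu_b(\Omega_{A_i})$, and the mean of $\nu(\Psi\setminus U)$ is $(1-j/M)^\lambda\nu(\Psi)$. Averaging (9) and applying Lemma 3 gives (8). ∎

We always take $\Psi$ to be the set of labels that do not occur in $\mathcal A$. Say that $t\in\mathcal B$ *collides* if its label does occur in $\mathcal A$. Then
$$\nu(\Psi)=\sum_{t\in\mathcal B:\ t\text{ does not collide}}(1-\eta_t(a)). \tag{10}$$

## V. A Finite-Length Packet Evolution Scheme

The achievability results use the coding vectors, overhearing sets, and code alignment of [1]. To keep the block short, every slot carries a portion of every type of coded packet.

**Definition 2.** A *schedule* is a collection of numbers $w_T\ge0$, indexed by the nonempty sets $T\subseteq[K]$, with $\sum_Tw_T\le1$. For each $A\subseteq[K]\setminus\{k\}$, receiver $k$ has *seats* of mass $w_{A+k}$ at $A$. Its *supply* at $A$ is
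$$R_k\mathbf 1\{A=\emptyset\}+\sum_{A'\subseteq[K]\setminus\{k\}}w_{A'+k}\,\mathsf{Prob}(k\notin S_t,\ A'\cup S_t=A).$$
The schedule *supports* $\mathbf R$ if, for every $k$, the supply can be distributed among the seats without overfilling any of them. Supply at $A$ may use only seats at subsets of $A$.

The first term of the supply is fresh traffic. The second consists of the *returns* from the seats, that is, traffic that was sent and missed by $k$.

**Lemma 5.** *Suppose a schedule supports $\mathbf R$. Let $0<\delta<1$ and $\gamma=\delta^2p_{\min}/(8K)$. Suppose the empirical law $\hat P$ of $m$ patterns satisfies $\mathsf E\|\hat P-P\|_1\le\gamma$. Then $n^*(\mathbf R,\delta)\le4m/\gamma$. In particular, $\mathbf R$ is in the capacity region.*

*Proof.* Cut each packet into many subsymbols from a field with more than $K$ elements. Amounts below are measured in packets. For a linear code, we identify $Z_k$ and $V_k$ with the spaces of linear forms they determine.

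*The scheme.* Each message subsymbol of receiver $k$ is an *item*. It carries a coding vector $\mathbf v$, initially its coordinate vector, and a set $A$, initially empty. We maintain $\mathbf v\in V_i$ for all $i\in A+k$.

Run $J=\lceil1/\gamma\rceil$ rounds of $m$ slots, and release an amount $mR_k$ of fresh items in each round. In every slot, a fraction $w_T$ of the subsymbols have type $T$. Such a subsymbol has one seat for each $k\in T$, which can hold an item of $k$ with $A\supseteq T\setminus\{k\}$.

The subsymbol carries a combination $\mathbf y=\sum_kc_k\mathbf v_k$ of the seated items, so $\mathbf y\in V_i$ for all $i\in T$. Each seated item takes $\mathbf y$ as its new vector. An item of $k$ is delivered if $k\in S_t$. Otherwise its set becomes $(T\cup S_t)\setminus\{k\}$.

*Duration.* The items waiting after a round, together with the fresh ones, are bounded at each $A$ by $m$ times the supply computed with that round's $\hat P$ in place of $P$. So all of them can be seated in the next round after an amount at most $m\|\hat P-P\|_1$ per receiver is set aside. After the last round, set aside the remaining items, at most $m$ per receiver.

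Send the vectors of the set-aside items directly, repeating each packet until its receiver obtains it. The expected duration of this phase is at most
$$K(Jm\gamma+m+1)/p_{\min}\le\tfrac38\delta^2Jm.$$
Stopping it after $\lfloor\delta Jm\rfloor$ slots causes failure with probability at most $3\delta/8$. The rates are at least $R_k/(1+\delta)$, and the length is at most $2Jm\le4m/\gamma$.

*Decodability.* We maintain that $V_k$ is spanned by $Z_k$ and the vectors of the undelivered items of $k$. Form the combinations of a round one at a time. For seated items of distinct receivers $i$ and $k$, we have $\mathbf v_i\in V_k$. Hence $\mathbf v_i\equiv g_{ki}\mathbf v_k$ for some scalar $g_{ki}$, modulo $Z_k$ and the other undelivered vectors of $k$.

Replacing $\mathbf v_k$ by $\mathbf y$ preserves the span provided $c_k+\sum_{i\ne k}g_{ki}c_i\ne0$. These conditions exclude at most $K$ hyperplanes, so suitable coefficients exist. Receptions and deliveries also preserve the invariant. When all items are delivered, $V_k=Z_k$ and receiver $k$ decodes.

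A header listing the earlier patterns tells the receivers all the coefficients. The costs of headers and of rounding to whole subsymbols vanish as the packet size grows, and the strict margins above absorb them. ∎

## VI. Proofs Of The Main Results

In Sections VI-A and VI-C, implied constants depend only on $p$. Call $x\subseteq[L]$ *typical* if $\big||x|-pL\big|\le K^{2/3}$. By Hoeffding's inequality, $S_t\cap[L]$ is atypical with probability $e^{-\Omega(K^{1/3})}$. Each typical set has probability $2^{-Kh(p)+O(K^{2/3})}$. Let $\rho$ be the largest of these probabilities.

### A. Proof Of Proposition 1

*Step 1: An upper bound on the sum capacity.* Put $\alpha=K^{-3}$ and
$$\beta_1=\frac1{1-\alpha}+\frac1{1-\alpha^2},\qquad \beta_2=\sum_{j=1}^L\frac1{1-\alpha^2\varepsilon^j},$$
$$u=\beta_1-\frac1{1-\alpha\varepsilon}-\frac1{1-\alpha^2\varepsilon}=\alpha p+O(\alpha^2),\qquad v=\frac1p-\frac1{1-\alpha^2\varepsilon}=\frac\varepsilon p+O(\alpha^2).$$
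Let $N=(R_a+R_b)/2$, and let $r$ be the average of $R_1,\dots,R_L$.

A permutation has *type I* if $a$ and $b$ occupy the first two positions, and *type II* if they occupy the second and third. The average slacks in (1) over the two types are
$$s_{\rm I}=1-\beta_1N-\beta_2r,\qquad s_{\rm II}=s_{\rm I}+uN-vr.$$
Choose $\theta$ so that $(\beta_1-\theta u)/2=(\beta_2+\theta v)/L$, and call this common value $1/C$. Then
$$\theta=\frac{\beta_1/2-\beta_2/L}{u/2+v/L}=\Theta(K^{-2}),\qquad (1-\theta)s_{\rm I}+\theta s_{\rm II}=1-\frac{2N+Lr}{C}.$$
So $C_{\rm sum}\le C$. Step 2 achieves the point with $s_{\rm I}=s_{\rm II}=0$, which shows that
$$C_{\rm sum}=C=\frac{2v+Lu}{\beta_1v+\beta_2u}=1-o(1). \tag{11}$$

*Step 2: Achievability.* Let $N$ and $r$ solve $\beta_1N+\beta_2r=1$ and $uN=vr$. Take $R_a=R_b=N$ and $R_l=r$ for $l\in[L]$.

For $i\ge0$ and $U\subseteq\{a,b\}$, let *class* $(i,U)$ be the law of $U\cup x$, where $x$ contains each member of $[L]$ independently with probability $1-\varepsilon^i$. We call $i$ the *age*. For every $i\ge0$, the schedule puts mass $N\alpha^i(1-\alpha^i)$ on class $(i,\{a,b\})$, and mass $N\alpha^{2i}$ on each of $(i,a)$ and $(i,b)$. For nonempty $T\subseteq[L]$, it has
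$$w_T=r\sum_{i\ge0}\alpha^{2i}(1-\varepsilon^i)^{|T|-1}\varepsilon^{i(L-|T|+1)},$$
with $0^0=1$. Grouping these last sets by their least element shows that their mass is $\beta_2r$. The total mass is thus $\beta_1N+\beta_2r=1$.

The seats of $a$ at age $i$ have mass $N\alpha^i$. They are distributed as the set of other receivers reached in $i$ transmissions. So fresh traffic fills age $0$, and the returns from age $i$ exactly fill age $i+1$. The same holds for $b$.

Now fix $l\in[L]$, and interpret the classes on the receivers other than $l$. The seats of $l$ have masses
$$z(i,\emptyset)=r\alpha^{2i}\varepsilon^i,\qquad z(i,a)=z(i,b)=N\alpha^{2i}(1-\varepsilon^i),$$
$$z(i,\{a,b\})=N\alpha^i(1-\alpha^i)(1-\varepsilon^i).$$
Their total is $r/(1-\alpha^2\varepsilon)+uN=r/p$. The total supply is $r+\varepsilon r/p$, which is the same.

A unit of seats in class $(i,U)$ returns mass $\varepsilon$, in classes $(i+1,U')$ with $U'\supseteq U$. Supply may be moved to a smaller $U$ and, by monotone coupling, to a smaller age. Assign it as follows.

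- The supply with $U=\emptyset$ exactly fills the seats with $U=\emptyset$.
- For $i\ge1$ and $U\ne\emptyset$, we have $z(i+1,U)\le4\alpha z(i,U)\le\varepsilon z(i,U)$. Fill the seats $(i+1,U)$ with returns from $(i,U)$.
- The remaining seats have age $1$ and $U\neq\emptyset$. The remaining supply has the same total mass, age at least $1$, and $U\ne\emptyset$. Its part with $U=\{a\}$ has mass at most
$$\varepsilon\alpha\sum_i\big(z(i,\emptyset)+z(i,a)\big)=N\alpha^2p^2+O(\alpha^3)<N\alpha^2p=z(1,a),$$
so it fits. The part with $U=\{b\}$ fits likewise. The rest has $U=\{a,b\}$ and can use any remaining seat.

The schedule therefore supports these rates.

Take $m=\lceil2^{Kh(p)+K^{0.7}}\rceil$. There are $2^{Kh(p)+O(K^{2/3})}$ patterns whose restriction to $[L]$ is typical. The Cauchy–Schwarz inequality on those patterns gives
$$\mathsf E\|\hat P-P\|_1\le\sqrt{2^{Kh(p)+O(K^{2/3})}/m}+e^{-\Omega(K^{1/3})}.$$
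This is eventually smaller than any fixed power of $1/K$. Lemma 5 gives (11) and the upper bound on the length.

*Step 3: The converse.* Suppose a code has gap $K^{-8}$ and length $n\le2^{Kh(p)-K^{3/4}}$. Define $N$, $r$, $s_{\rm I}$, and $s_{\rm II}$ from its rates, and apply Lemma 1 with $\underline R_k=R_k$. Here $\xi=O(nK^{-8}\log K)$.

The averages of $\Delta_\pi$ over the two types are $\Delta_{\rm I}=ns_{\rm I}+\xi/p$ and $\Delta_{\rm II}=ns_{\rm II}+\xi/p$. Both are nonnegative, and Step 1 gives
$$(1-\theta)\Delta_{\rm I}+\theta\Delta_{\rm II}=O(nK^{-8}\log K).$$
So both are $O(\Delta)$, where $\Delta=nK^{-6}\log K$. It follows that $|uN-vr|=O(\Delta/n)$, and hence $r=O(\alpha)$. The sum rate is at least $1-o(1)$, so by symmetry we may assume $R_a\ge1/3$.

Average Lemma 1 over each type and use (5). This gives
$$\mathsf ED=O(\Delta),\qquad \sum_l\mathsf E\big[d(l,a)+d(l,b)\big]=O(K\Delta),\qquad \sum_l(n-\Lambda(l))=O(K\alpha n).$$
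Use the labels $x_t=S_t\cap[L]$. A slot lies in $\mathcal A\cup\mathcal B$ with probability at most $2\alpha$, independently of $\eta_t(l)$. Lemma 2 therefore gives
$$\sum_l\mathsf E\mu(\Omega_l)=O(K\Delta+K\alpha^2n).$$
By (7),
$$\mathsf E\nu(\Psi)=O(nK^{-4}\log K). \tag{12}$$

On the other hand, a slot of $\mathcal B$ collides with probability at most $e^{-\Omega(K^{1/3})}+n\rho=o(1)$. By (10) and Lemma 1(c),
$$\mathsf E\nu(\Psi)\ge\alpha(1-\alpha)(n-\Lambda(a))-o(\alpha n)\ge nK^{-3}/4$$
for large $K$. This contradicts (12). ∎

### B. Proof Of Proposition 2

Put $\alpha=(c/\lambda)^2$ and $\delta=\alpha^4$, where $c$ is small. Implied constants in this subsection are absolute and do not depend on $c$.

*The channel.* Divide $[L]$ into $\lambda$ groups of size $M$. With probability $1-\alpha$, every receiver obtains the packet. Otherwise the slot is *faded*. In a faded slot, each of $a$ and $b$ suffers an erasure with probability $\alpha$, and exactly one uniformly chosen member of each group receives the packet. These choices are independent. Let $\Omega$ be as in Lemma 4(ii).

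*Achievability.* Let $R_a^*=R_b^*=N$, and let $R_l^*=r=\alpha N/(M-1)$ for $l\in[L]$. For $l\in[L]$ and $x\in\Omega$, set
$$w_l=r,\qquad w_x=\frac{2\alpha^3N}{(1-\alpha)M^\lambda},\qquad w_{x\cup\{a,b\}}=\frac{(1-\alpha)\alpha^2N}{M^\lambda},$$
$$w_a=w_b=N'=N\,\frac{1-(1-\alpha)^2\alpha^2}{1-\alpha^2}.$$
All other weights are zero. Choose $N$ so that the total is one. Then
$$1=2N+Lr+\alpha^2N+O(\alpha^3),\qquad 1/3\le N\le1/2. \tag{13}$$

Send the returns from each seat of a non-singleton type back to the same seat. This leaves at least a fraction $1-\alpha$ of that seat free.

For $l\in[L]$, fresh traffic fills the singleton seat. Its returns give mass $\alpha^2N/M^\lambda$ overheard by $x\setminus\{l\}$, for each $x\in\Omega$ containing $l$. A fraction $(1-\alpha)^2$ of this is also overheard by both $a$ and $b$, and fits in type $x\cup\{a,b\}$. The rest fits in type $x$.

For $a$, the singleton seat returns mass $\alpha^2N'$. Of this, $(1-\alpha)\alpha^2N'$ is overheard by $b$ and a uniform $x\in\Omega$. Since $N'\ge N$, we can place $(1-\alpha)^2\alpha^2N$ in the types $x\cup\{a,b\}$. The remainder and the fresh traffic total $N'$, and they fill the singleton seat. The same holds for $b$.

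So the schedule supports $\mathbf R^*$. There are at most $4M^\lambda+1$ patterns, so Lemma 5 applies with $m=\lceil(4M^\lambda+1)/\gamma^2\rceil$. This gives achievability and the upper bound.

*The converse.* Suppose a code has gap $\delta$ and $n\le M^\lambda$. Let $j=\lceil M\sqrt\alpha\rceil$ and $\zeta=j/M$, so that $\sqrt\alpha\le\zeta\le2\sqrt\alpha$.

Let $B$ be a subset of one group, of size $s\le j$. Consider a permutation that starts with $B$ and continues with $a$ and $b$ in either order. Using $1/(1-y)\ge1+y$, the left side of (1) at $\mathbf R^*$ is at least
$$2N+Lr+\alpha r\sum_{i=1}^s\Big(1-\frac iM\Big)+\alpha^2N\Big(1-\frac sM\Big)\ \ge\ 2N+Lr+\alpha^2N(1-\zeta^2).$$
By (13), this is $1-O(\alpha^3)$. Also $\xi=O(\alpha^3n)$. Lemma 1 with $\underline R_k=(1-\delta)R_k^*$ thus gives $\Delta_\pi=O(\alpha^3n)$ and $n-\Lambda(B)=O(\alpha n)$.

Use the labels $x_t=S_t\cap[L]$. Each of $\mathcal A$ and $\mathcal B$ contains a given slot with probability $\alpha^2(1-\alpha)$, and the labels of their slots are uniform on $\Omega$. By (5) and Lemma 2, both $\mathsf ED$ and $\mathsf E\mu(\Omega_B)$ are $O(\alpha^3n)$. Since $(1-\zeta)^\lambda\ge1-2c\ge1/2$, inequality (8) gives
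$$\mathsf E\nu(\Psi)=O(\lambda\alpha^3n/\zeta)=O(c\,\alpha^2n).$$

The expected number of colliding slots is at most $\alpha^4n^2/M^\lambda\le\alpha^4n$. So (10) and Lemma 1(c) give
$$\mathsf E\nu(\Psi)\ge\alpha^2(1-\alpha)\big((1-\delta)n/3-\xi\big)-\alpha^4n\ge\alpha^2n/4.$$
The two bounds are incompatible when $c$ is small enough. ∎

### C. Proof Of Proposition 3

Suppose a scalar linear code has gap $K^{-4}$ and $n\le2^{Kh(p)-K^{3/4}}$. Every inequality (1) is tight at $\mathbf R^*$. By Lemma 1 and (5), each of $\phi_k$, $d_k$, and $d(B,k)$ has mean $O(\Delta)$, where now $\Delta=nK^{-4}\log K$.

View $Z_k^t$ and $V_k^t$ as spaces of linear forms. Let $\mathbf y_t$ be the coding vector of slot $t$, and put
$$T_t=\{k:\mathbf y_t\in V_k^{t-1}\}.$$
In the language of [1], these are the receivers for which the packet is non-interfering. The set $T_t$ is determined by the past, and $\eta_t(k)=\mathbf 1\{k\notin T_t\}$.

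Use the labels $x_t=(S_t\cup T_t)\cap[L]$. For a singleton $B$, the sum in Lemma 2 then vanishes. So (7) gives
$$\mathsf E\nu(\Psi)=O(K^2\Delta)=o(n/K). \tag{14}$$
Call a slot *light* if $a\in T_t$ and $|T_t|\le2$. We show that there are many light slots and that few of them collide.

*Step 1: Growth of triple intersections.* For a set $I$ of three receivers, let $W_I^t=\bigcap_{i\in I}V_i^t$. Call slot $t$ *exceptional for $I$* if
$$\bigcap_{i\in I}\big(V_i^{t-1}+\langle\mathbf y_t\rangle\big)\ne W_I^{t-1}+\langle\mathbf y_t\rangle. \tag{15}$$
The left side always contains the right side, with codimension at most three. We claim that the expected number of exceptional slots for each $I$ is $O(\Delta)$.

In an exceptional slot, choose $\mathbf v$ in the left side but not the right. Choose scalars $c_i$ with $\mathbf v-c_i\mathbf y_t\in V_i^{t-1}$. There must be $i,j\in I\setminus T_t$ with $c_i\ne c_j$, since otherwise one scalar would serve all three receivers. Let $k$ be the third receiver. All these choices can be made from the past.

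With probability $p\varepsilon^2$, the packet reaches $k$ and misses $i$ and $j$. In that case call $t$ a *witness* for $(i,j,k)$. Subtracting $\mathbf v-c_j\mathbf y_t$ from $\mathbf v-c_i\mathbf y_t$ shows that a witness satisfies
$$\mathbf y_t\in(V_k^n\cap V_i^n)+(V_k^n\cap V_j^n). \tag{16}$$

Let $\mathcal T_{k,i}=\{t\in\mathcal T_k:i\in S_t\cup T_t\}$. By the definition of $d(i,k)$, the dimension of $Z_k^n$ modulo $V_i^n$ is $|\mathcal T_k\setminus\mathcal T_{k,i}|-d(i,k)$. Since $\dim V_k^n\le|\mathcal T_k|+\phi_k$,
$$\dim(V_k^n\cap V_i^n)\le|\mathcal T_{k,i}|+\phi_k+d(i,k).$$
By (6), the vectors sent in $\mathcal T_{k,i}$ span a subspace of this intersection of codimension at most $\phi_k+d(i,k)+d_k$. The same holds for $j$.

Witnesses lie in $\mathcal T_k\setminus(\mathcal T_{k,i}\cup\mathcal T_{k,j})$. By (6) and (16), their number is at most $2\phi_k+3d_k+d(i,k)+d(j,k)$. Summing over the orderings of $I$ and taking expectations proves the claim.

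*Step 2: There are many light slots.* Put
$$Q^t=Z_a^t+\sum_{I\ni a}W_I^t\subseteq V_a^t.$$
The codimension of $Q^t$ in $V_a^t$ starts at $nR_a$ and ends at most $\phi_a$.

By (15), $Q^t$ lies in $Q^{t-1}+(\langle\mathbf y_t\rangle\cap V_a^t)$, apart from at most three dimensions for each triple for which $t$ is exceptional. Consider the effect of adding $\langle\mathbf y_t\rangle\cap V_a^t$.

- If $a\notin T_t$, then either both spaces gain $\mathbf y_t$ or neither does, and the codimension is unchanged.
- If $a\in T_t$ and $|T_t|\ge3$, then $\mathbf y_t\in Q^{t-1}$ already.
- If $t$ is light, the codimension falls by at most one.

Hence the expected number of light slots is at least $nR_a-O(K^2\Delta)=\Omega(n/K)$. Lightness is determined by the past, so the expected number of light slots in $\mathcal B$ is also $\Omega(n/K)$.

*Step 3: Few light slots collide.* Write $s_t=S_t\cap[L]$. Given the past, a specified typical set $x$ is the label of slot $t$ with probability at most
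$$\rho\,p^{-|T|}\,\mathbf 1\{T\subseteq x\},\qquad\text{where }T=T_t\cap[L]. \tag{17}$$

The label of a light slot adds at most one element to $s_t$. So the expected number of light slots with atypical labels is $ne^{-\Omega(K^{1/3})}$. By (17), the expected number whose label is typical and has occurred earlier is at most $n^2\rho/p$.

The remaining colliding light slots have distinct typical labels, each of which recurs later. Let $\mathcal X_\tau$ consist of the typical sets of the form $s_t$ or $s_t\cup\{l\}$ with $t<\tau$. It suffices to count the slots $\tau$ with $x_\tau\in\mathcal X_\tau$.

A binomial variable exceeds $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. So for each $\tau$, except with probability $2^{-K}$,
$$|\{t<\tau:T'\subseteq s_t\}|\le6np^{|T'|}+2K\qquad\text{for all }T'\subseteq[L].$$
On this event, at most $K^2(6np^{|T|-1}+2K)$ members of $\mathcal X_\tau$ contain a given set $T$. None does if $|T|>pL+K^{2/3}$. By (17), the conditional probability that $x_\tau\in\mathcal X_\tau$ is at most
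$$6K^2n\rho/p+2K^3\rho\,p^{-pL-K^{2/3}}\le2^{-K^{3/4}+O(K^{2/3})}+\varepsilon^{\varepsilon K}2^{O(K^{2/3})}.$$

Altogether, the expected number of colliding light slots is $o(n/K)$. Every other light slot in $\mathcal B$ contributes one to (10). Hence $\mathsf E\nu(\Psi)=\Omega(n/K)$, which contradicts (14). ∎

## VII. Conclusion

The exponential number of overhearing sets in packet evolution reflects a real constraint on coding with feedback. On an explicit PEC with independent erasures, every code with gap $K^{-8}$ to the sum capacity needs about as many slots as there are typical erasure patterns. A PE scheme with packet splitting attains this exponent. With spatial dependence, even a fixed gap can force a length that is polynomial in $K$ of arbitrarily high degree.

The exponents in the gaps have not been optimized. For identically distributed independent erasures, the lower bound is proved here only for scalar linear codes, and its extension to vector linear and nonlinear codes remains open. It is also open whether a single fixed gap can force a length that is superpolynomial in $K$.
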